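\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cost}{Cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\begin{document}
\title{When does an optimal search for an oddball target starve an arm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $K$ arms differs from the rest and must be identified with fixed confidence. Observations come from a vector exponential family, and the two unknown parameters determine the share of samples that an asymptotically optimal search gives to each arm. We characterise the families for which these shares are bounded away from zero uniformly in the parameters. This happens exactly when relative entropy obeys a power law along segments of expectation parameters. For families with densities, the condition is that relative entropy be symmetric up to a constant factor. On a finite alphabet, it is that every half-space cut out a set of letters spanning a face of the marginal polytope. Finite alphabets also obey a dichotomy: over natural parameters of norm at most $R$, the smallest share is either of order $1$ or of order exactly $(\log R)/R$. The uniform bound, which Prabhu, Bhashyam, Gopalan and Sundaresan assumed in the analysis of their policy, fails for Gaussians of unknown variance and for the Ising model on any graph with a cycle. We show that their policy is nevertheless asymptotically optimal for every regular exponential family.
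\end{abstract}

\section{Introduction}

We study how an optimal search for an odd arm divides its samples. There are $K\ge3$ arms, of which $K-1$ share one distribution from an exponential family while the last has another. Neither distribution is known. The decision maker observes one arm at a time, pays for delay and for switching, and must name the odd arm with a small probability of error. The lower bound on the cost singles out a distribution $\lambda^*$ on the arms, and every asymptotically optimal policy must sample in these proportions.

For Poisson observations, Vaidhiyan and Sundaresan \cite{VS} proved that every entry of $\lambda^*$ exceeds $0.1/K$, whatever the two rates. A policy in the style of Chernoff \cite{Chernoff}, which inserts its current estimates into $\lambda^*$, then visits all arms however poor those estimates are. Prabhu, Bhashyam, Gopalan and Sundaresan \cite{PBGS} extended this policy to vector exponential families and to switching costs. They took a uniform lower bound on $\lambda^*$ as an assumption, under the name \emph{nontrivial sampling}, and examined it in a few examples. We ask which families have this property, how badly it can fail, and whether failure harms the policy.

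Later work avoided these questions by changing the policy. Karthik and Sundaresan \cite{KS} mix $\lambda^*$ with the uniform distribution for Markov arms. The general policy of Prabhu et al.\ \cite{PBGS2} uses forced exploration, as Garivier and Kaufmann \cite{GK} do for best arm identification. The closest results that we know on $\lambda^*$ itself come from channel coding. For the full multinomial family and $K\to\infty$, the odd arm's share becomes the capacity-achieving input probability of a binary-input channel. Majani and Rumsey \cite{MR} showed that this lies between $1/e$ and $1-1/e$; see also \cite{SF}. Li and Wan \cite{LW} have recently classified one-parameter families for a different question about optimal allocations, that of error exponents in fixed-budget selection.

\subsection{Our contributions}
\begin{itemize}
\item We give a necessary and sufficient condition for nontrivial sampling in an arbitrary regular exponential family. It does not involve $K$.
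\item For families with densities, we reduce the condition to approximate symmetry of relative entropy. It fails whenever the convex support has a boundary. This corrects \cite[App.~A]{PBGS}, where it is asserted for zero-mean Gaussians of unknown variance and suggested numerically for the two-parameter Gaussian family.
\item For finite alphabets, we give a combinatorial condition on the support. When it is violated, the smallest share decays at the rate $(\log R)/R$, whatever the dimension, the support and the base measure.
\item We find the exact range of the odd arm's share for Poisson, Bernoulli and multinomial observations, for each $K$.
\item We remove the assumption from the optimality theorem of \cite{PBGS}, without adding forced exploration.
\end{itemize}

\subsection{Overview of the method}
As observed in \cite{PBGS}, the odd arm's share is set by a point on the segment between the two expectation parameters at which two relative entropies balance. An arm is starved when the Fisher information along the segment concentrates near one end. On a finite alphabet, this can happen only if the most probable letters of some member span an affine subspace that cuts through a face of the marginal polytope. The Fisher information then has a thin ridge along that subspace, and we choose a segment that crosses the ridge just before it ends. Hoffman's error bound \cite{Hoffman} shows that no segment is worse by more than a constant factor.

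Three further ingredients have precedents. The link between doubling measures and approximately symmetric Bregman divergences is known in Monge--Amp\`ere theory \cite{FM}. Bounds that are uniform over weights, such as Lemma \ref{lem:fisher}, are familiar in weighted least squares \cite{Stewart}. Lemma \ref{lem:depth} is akin to the bounds on natural parameters in \cite{SV}. We prove the forms that we need.

\section{Preliminaries and overview of main result}

\subsection{Exponential family basics}
We identify an observation with its sufficient statistic. Let $\nu$ be a $\sigma$-finite measure on $\R^d$ that is not concentrated on a hyperplane, and let $A(\eta)=\log\int e^{\eta^Tx}\nu(dx)$. The family consists of the densities $e^{\eta^Tx-A(\eta)}$ with $\eta\in\Psi:=\{A<\infty\}$. Throughout, it is \emph{regular}: $\Psi$ is nonempty and open.

Let $M$ be the interior of the convex hull of the support of $\nu$. The map $\eta\mapsto\kappa=\nabla A(\eta)$ is a diffeomorphism from $\Psi$ onto $M$ \cite[Ch.~3]{Brown}. Its inverse is $\eta(\kappa)=\nabla F(\kappa)$, where $F$ is the convex conjugate of $A$. The member $p_\kappa$ with mean $\kappa$ has covariance $V(\kappa)=(\nabla^2F(\kappa))^{-1}$, and
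\[
D(a\|b):=D(p_a\|p_b)=F(a)-F(b)-\eta(b)^T(a-b),\qquad a,b\in M.
\]
We put $M_R=\{\kappa\in M:|\eta(\kappa)|\le R\}$. For distributions $p,q$ and an event $E$, data processing gives
\begin{equation}\label{eq:dp}
D(p\|q)\ge p(E)\log\frac{p(E)}{e\,q(E)}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. Except in Appendix \ref{app:policy}, they depend only on the family.

\subsection{Problem model}
In the configuration $\psi=(i,\kappa_1,\kappa_2)$, arm $i$ has mean $\kappa_1$ and the others have mean $\kappa_2\ne\kappa_1$. Both means range over all of $M$. The cost of a policy is its stopping time $\tau$ plus a charge in $[0,g_{\max}]$ for each change of arm. For a distribution $\omega$ on the arms, set
\begin{equation}\label{eq:Phi}
\Phi(\omega)=\min_{j\ne i}\inf_{\kappa\in M}\big[\omega_iD(\kappa_1\|\kappa)+(1-\omega_i-\omega_j)D(\kappa_2\|\kappa)\big],\qquad D^*=\max_\omega\Phi(\omega).
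\end{equation}
Suppose a policy errs with probability at most $1/L$ in every configuration, and let $\omega_jE[\tau]$ be its expected number of samples from arm $j$. Then $E[\tau]\Phi(\omega)\ge(1-o(1))\log L$ as $L\to\infty$; see \cite[Prop.~1]{PBGS} and the proof of \cite[Prop.~1]{VS}. To attain the cost $(1+o(1))(\log L)/D^*$, its proportions $\omega$ must therefore tend to the maximiser $\lambda^*$ of $\Phi$.

This maximiser is computed in \cite[Prop.~3 and App.~A]{PBGS}. Put $r=(K-2)/(K-1)$, and let $t\in(0,1)$ solve
\begin{equation}\label{eq:balance}
D(\kappa_1\|\tilde\kappa)=rD(\kappa_2\|\tilde\kappa),\qquad\tilde\kappa=t\kappa_1+(1-t)\kappa_2 .
\end{equation}
Then the odd arm receives the share
\begin{equation}\label{eq:share}
\lambda(\kappa_1,\kappa_2)=\frac{(K-2)t}{K-1-t},
\end{equation}
and the other arms divide the remainder equally. For $B\subset M$, let $\underline\lambda(B)$ and $\overline\lambda(B)$ be the infimum and supremum of \eqref{eq:share} over distinct $\kappa_1,\kappa_2\in B$.

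\begin{definition}[{\cite[Assumption 4]{PBGS}}]
The family has \emph{nontrivial sampling} if $\underline\lambda(M)>0$ and $\overline\lambda(M)<1$.
\end{definition}

\subsection{Informal preview of the main result}
Section \ref{sec:general} characterises nontrivial sampling in general. Section \ref{sec:finite} finds the orders of $\underline\lambda(M_R)$ and $1-\overline\lambda(M_R)$ for every finite alphabet. Section \ref{sec:policy} shows that the policy of \cite{PBGS} attains the lower bound in all cases. Theorem \ref{thm:main} collects these results, and Section \ref{sec:examples} applies them to standard models.

\section{A criterion for nontrivial sampling}\label{sec:general}

\subsection{The balance point}
For distinct $a,b\in M$, write $m_u=a+u(b-a)$ and $w(u)=(b-a)^TV(m_u)^{-1}(b-a)$. Taylor's formula, as used in \cite[App.~A]{PBGS}, gives
\begin{equation}\label{eq:GH}
G(t):=D(a\|m_t)=\int_0^tu\,w(u)\,du,\qquad H(t):=D(b\|m_t)=\int_t^1(1-u)\,w(u)\,du.
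\end{equation}
For $\rho>0$, let $t_\rho(a,b)$ be the unique root of $H=\rho G$ in $(0,1)$. It decreases with $\rho$, and
\[
t_\rho(a,b)\ge t\iff H(t)\ge\rho\,G(t).
\]
Let $T_\rho(B)$ be the infimum of $t_\rho(a,b)$ over distinct $a,b\in B$.

The solution of \eqref{eq:balance} satisfies $t=t_r(\kappa_2,\kappa_1)$ and $1-t=t_{1/r}(\kappa_1,\kappa_2)$. By \eqref{eq:share},
\begin{equation}\label{eq:compare}
t/2\le\lambda\le t,\qquad 1-t\le1-\lambda\le2(1-t).
\end{equation}
Since $r$ and $1/r$ lie in $[1/2,2]$, we obtain, for every $K\ge3$,
\begin{equation}\label{eq:sandwich}
\underline\lambda(B),\ \ 1-\overline\lambda(B)\ \in\ \big[\tfrac12T_2(B),\ 2T_{1/2}(B)\big].
\end{equation}

\subsection{The criterion}
\begin{proposition}\label{prop:criterion}
The following are equivalent.
\begin{enumerate}
\item[(i)] $T_{1/2}(M)>0$.
\item[(ii)] There are $C,\beta>0$ such that
\begin{equation}\label{eq:power}
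D\big(a\,\|\,(1-t)a+tb\big)\le Ct^\beta D(a\|b)\qquad\text{for all }a,b\in M,\ t\in[0,1].
\end{equation}
\item[(iii)] $T_2(M)>0$.
\end{enumerate}
By \eqref{eq:sandwich}, each of them is thus equivalent to nontrivial sampling.
\end{proposition}

\begin{IEEEproof}
Assume (i), and fix $c\in(0,1)$ with $c\le T_{1/2}(M)$. Since $1-u\le u/c$ for $u\ge c$,
\[
G(c)\le2H(c)\le\frac2c\big(G(1)-G(c)\big).
\]
Hence $G(c)\le\xi G(1)$ with $\xi=2/(2+c)<1$. Applying this to the pairs $(a,m_{c^k})$ gives $G(c^k)\le\xi^kG(1)$ for all $k$. As $G$ is increasing, \eqref{eq:power} holds with $C=1/\xi$ and $\beta=\log\xi/\log c$.

Assume (ii), and apply it to the pair $(a,m_{1/2})$. We get a $t\in(0,1/2)$, independent of $a$ and $b$, with $G(t)\le G(1/2)/3$. Then
\[
H(t)\ge\int_t^{1/2}u\,w(u)\,du=G(1/2)-G(t)\ge2G(t),
\]
which proves (iii). Finally, (iii) implies (i) because $T_{1/2}\ge T_2$.
\end{IEEEproof}

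\subsection{Families with densities}
The next proposition covers sufficient statistics that have a Lebesgue density. It also covers statistics such as $(X,X^2)$ for a continuous random variable $X$.

\begin{proposition}\label{prop:density}
Suppose that $\nu$ gives zero mass to every hyperplane. Then nontrivial sampling holds if and only if there is a $C$ with
\begin{equation}\label{eq:qs}
D(b\|a)\le C\,D(a\|b)\qquad\text{for all }a,b\in M.
\end{equation}
In that case $M=\R^d$.
\end{proposition}

\begin{IEEEproof}
Under \eqref{eq:qs}, convexity of $D$ in its first argument gives
\[
D(a\|m_t)\le CD(m_t\|a)\le CtD(b\|a)\le C^2tD(a\|b),
\]
which is \eqref{eq:power}. Conversely, assume nontrivial sampling and fix $c\in(0,1)$ with $c\le T_{1/2}(M)$.

Suppose that $M$ has a boundary point $z$. Take a nonconstant affine function $\ell\ge0$ on $M$ with $\ell(z)=0$. Fix $b\in M$ and put $a_s=z+s(b-z)$. For $0<s<c$, the point $a_c$ lies a fraction $(c-s)/(1-s)\le c$ of the way from $a_s$ to $b$. Therefore $D(a_s\|a_c)\le2D(b\|a_c)$. The event $\{\ell\le2s\ell(b)\}$ has probability at least $1/2$ under $p_{a_s}$, by Markov's inequality. Its probability under $p_{a_c}$ tends to zero with $s$. By \eqref{eq:dp}, $D(a_s\|a_c)\to\infty$, a contradiction. Thus $M=\R^d$.

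For given $a,b$, the measure $\mu(du)=w(u)du$ is now defined on all of $\R$. Let $x\in\R$ and $h>0$. The inequality $G(c)\le2H(c)$ for the pair $(m_{x-ch},m_{x+(1-c)h})$ yields
\[
\frac{ch}2\,\mu[x-ch/2,\,x]\le2h\,\mu[x,\,x+h].
\]
So extending an interval to the left by a fraction $c/2$ of its length multiplies its mass by at most $1+4/c$. A bounded number of such extensions gives $\mu[0,1]\le C\mu[1/2,1]$. By \eqref{eq:GH}, $D(b\|a)\le\mu[0,1]$ and $\mu[1/2,1]\le2D(a\|b)$. This proves \eqref{eq:qs}.
\end{IEEEproof}

\subsection{Exact constants}
Let $\zeta_\rho$ be the root in $(0,1)$ of $\log(1/t)-1+t=\rho t$. In particular $\zeta_1=1/e$.

\begin{proposition}\label{prop:exact}
If $\kappa\mapsto z^TV(\kappa)z$ is concave for each $z\in\R^d$, then
\[
\underline\lambda(M)\ge\frac{(K-2)\zeta_r}{K-1-\zeta_r},\qquad
1-\overline\lambda(M)\ge\frac{(K-1)\zeta_{1/r}}{K-2+\zeta_{1/r}}.
\]
Both bounds are equalities for the Poisson, binomial and multinomial families.
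\end{proposition}

\begin{IEEEproof}
The function $1/w(u)=\min\{z^TV(m_u)z:z^T(b-a)=1\}$ is positive and concave on $[0,1]$. Hence $u\,w(u)$ is nondecreasing. With $k=t\,w(t)$, \eqref{eq:GH} gives
\[
G(t)\le kt,\qquad H(t)\ge k\big(\log(1/t)-1+t\big).
\]
Thus $t_\rho\ge\zeta_\rho$, and the bounds follow from \eqref{eq:share}.

The named families have $V(\kappa)=\kappa$ or $V(\kappa)=\operatorname{diag}(\kappa)-\kappa\kappa^T/n$, so the hypothesis holds. Let the first coordinates of $a$ and $b$ be $\epsilon^2$ and $\epsilon$, and keep any other coordinates equal and fixed. As $\epsilon\to0$, we have $G(t)/\epsilon\to t$ and $H(t)/\epsilon\to\log(1/t)-1+t$. Hence $t_\rho\to\zeta_\rho$.
\end{IEEEproof}

In these families the odd arm's share ranges from about $0.302$ to $0.564$ when $K=3$. The lower value agrees with the numerical observation in \cite[Sec.~III]{VS}. As $K\to\infty$, the range tends to the interval of \cite{MR}.

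\section{Finite alphabets}\label{sec:finite}

Let $\nu$ have finite support $\X$, so that $\overline M$ is a polytope. We count $\overline M$ among its own faces. An \emph{upper set} is a nonempty set $\{x\in\X:g(x)\ge0\}$ with $g$ affine.

\begin{definition}
The set $\X$ satisfies the \emph{face condition} if the affine hull of every upper set is the affine hull of a face of $\overline M$.
\end{definition}

The condition does not involve the masses of $\nu$. It fails for $\X=\{(0,0),(3,0),(0,3),(1,1)\}$, where the upper set $\{(0,0),(1,1)\}$ spans a line through the interior of the triangle.

\begin{proposition}\label{prop:suff}
If $\X$ satisfies the face condition, then \eqref{eq:power} holds with $\beta=1$.
\end{proposition}
\begin{IEEEproof}
We show that, up to a constant, $p_\kappa$ has the largest covariance among distributions on $\X$ with mean $\kappa$. See Appendix \ref{app:suff}.
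\end{IEEEproof}

\begin{proposition}\label{prop:upper}
If $\X$ violates the face condition, then $T_{1/2}(M_R)\le C(\log R)/R$ for all large $R$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{proposition}\label{prop:lower}
For every finite $\X$, we have $T_2(M_R)\ge c(\log R)/R$ for all large $R$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\section{The sluggish policy without the assumption}\label{sec:policy}

\subsection{The policy $\pi_{SM}(L,\gamma)$}
We return to a general family and recall the policy of \cite{PBGS}. Hypothesis $j$ splits the arms into two \emph{groups}, namely $\{j\}$ and the rest. Let $\hat f_j(n)$ be the supremum of the likelihood at time $n$ under this hypothesis. Let $\tilde f_j(n)$ be its average under a fixed prior with a positive continuous density on $\Psi^2$, such as a proper conjugate prior. Set
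\[
Z_j(n)=\min_{k\ne j}\log\frac{\tilde f_j(n)}{\hat f_k(n)}\in[-\infty,\infty),
\]
and let $i^*(n)$ maximise $Z_j(n)$, with ties broken at random. Fix $L>1$ and $\gamma\in(0,1]$. The policy starts with arm 1 and acts as follows at time $n$.
\begin{itemize}
\item If $Z_{i^*(n)}(n)\ge\log((K-1)L)$, it stops and declares $i^*(n)$.
\item Otherwise it repeats the current arm with probability $1-\gamma$. With probability $\gamma$ it draws an arm from $\lambda_n$, which is $\lambda^*$ evaluated at $i^*(n)$ and the sample means of the two groups of $i^*(n)$.
\end{itemize}
Two conventions make the rule well defined. If a group has no samples, or its sample mean is outside $M$, we use a fixed point of $M$ as its estimate. (Here \cite{PBGS} uses an unspecified approximate maximiser of the likelihood. Our proof allows any substitute whose norm is $O(1+\max_{l\le n}|X_l|)$, where the $X_l$ are the observations.) If the two estimates coincide, we take $t=1/2$ in \eqref{eq:share}.

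\subsection{Achievability}
The following one-sided bound holds in every family and replaces nontrivial sampling.

\begin{lemma}\label{lem:oneside}
For each compact $B\subset M$ there is a $c_B>0$ such that $t_2(a,b)\ge c_B/(1+|b|)$ for all $a\in B$ and $b\in M\setminus\{a\}$.
\end{lemma}
\begin{IEEEproof}
Choose $\delta>0$ so that the closed $\delta$-neighbourhood of $B$ lies in $M$. On this neighbourhood the eigenvalues of $V^{-1}$ lie in some interval $[c_1,C_1]\subset(0,\infty)$. Put $u_0=\min\{1/2,\delta/|b-a|\}$. For $t\le u_0/2$, \eqref{eq:GH} gives
\[
2G(t)\le C_1|b-a|^2t^2,\qquad H(t)\ge c_1|b-a|^2u_0/4.
\]
So $H(t)\ge2G(t)$ when $t$ is a small fixed multiple of $u_0$.
\end{IEEEproof}

\begin{proposition}\label{prop:policy}
For every regular family and every configuration, $\pi_{SM}(L,\gamma)$ has finite expected stopping time and errs with probability at most $1/L$. Moreover,
\[
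\limsup_{L\to\infty}\frac{E[\tau]}{\log L}\le\frac1{D^*},\qquad
\limsup_{L\to\infty}\frac{E[\Cost]}{\log L}\le\frac{1+\gamma g_{\max}}{D^*}.
\]
\end{proposition}
\begin{IEEEproof}
One of the two groups holds at least half of the samples, so its estimate soon lies in a compact set. Lemma \ref{lem:oneside} then protects the other group. See Appendix \ref{app:policy}.
\end{IEEEproof}

\section{The main result}

\begin{theorem}\label{thm:main}
Consider a regular exponential family and $K\ge3$ arms.
\begin{enumerate}
\item[(a)] Nontrivial sampling holds if and only if \eqref{eq:power} holds for some $C,\beta>0$. Otherwise both $\underline\lambda(M)=0$ and $\overline\lambda(M)=1$.
\item[(b)] If $\nu$ vanishes on hyperplanes, nontrivial sampling is equivalent to \eqref{eq:qs} and requires $M=\R^d$.
\item[(c)] If $\nu$ has finite support, nontrivial sampling is equivalent to the face condition. When that condition fails, there are $c,C,R_0>0$, independent of $K$, such that
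\[
\underline\lambda(M_R),\ \ 1-\overline\lambda(M_R)\ \in\ \Big[c\,\frac{\log R}R,\ C\,\frac{\log R}R\Big]\qquad\text{for all }R\ge R_0.
\]
\item[(d)] In all cases $\pi_{SM}(L,\gamma)$ errs with probability at most $1/L$, and in every configuration
\[
\lim_{\gamma\to0}\ \limsup_{L\to\infty}\frac{E[\Cost]}{\log L}=\frac1{D^*}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Proposition \ref{prop:criterion} and \eqref{eq:sandwich}. Part (b) is Proposition \ref{prop:density}. For (c), the face condition is sufficient by Proposition \ref{prop:suff} and part (a). If it fails, Propositions \ref{prop:upper} and \ref{prop:lower} together with \eqref{eq:sandwich} give the stated rate, which rules out nontrivial sampling. Part (d) combines Proposition \ref{prop:policy} with the lower bound stated after \eqref{eq:Phi}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

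\subsection{Continuous families}
By Theorem \ref{thm:main}(b), nontrivial sampling fails for the exponential, gamma, beta, Dirichlet and von Mises families. It also fails for Gaussians of unknown variance, whether or not the mean is known.

The zero-mean Gaussian case can be checked directly. Here $\kappa$ is the variance and $2D(a\|b)=a/b-1-\log(a/b)$. Take $\kappa_1=s\to\infty$, $\kappa_2=1$ and $t=y/\log s$ with $y>0$ fixed. The two sides of \eqref{eq:balance} are asymptotic to $(\log s)/(2y)$ and $r(\log s)/2$. The root is therefore $t\sim1/(r\log s)$, and
\[
\lambda(s,1)\sim\frac1{\log s}\qquad\text{for every }K.
\]
An optimal search thus spends a vanishing fraction of its time on a very conspicuous target.

\subsection{One-parameter families}
Suppose that $V(\kappa)/\kappa^2$ has a finite positive limit as $\kappa\to\infty$. For fixed $a$, the divergence $D(a\|b)$ is then asymptotic to a multiple of $\log b$. So $G(t)/G(1)\to1$ as $b\to\infty$ for each $t>0$, and \eqref{eq:power} fails. Together with Proposition \ref{prop:exact}, this settles the six families with quadratic variance function \cite{Morris}. The Gaussian location, Poisson and binomial families have nontrivial sampling. The gamma, negative binomial and hyperbolic secant families do not.

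\subsection{Moment families on a finite set}
Let the observation $x$ take values in $\{1,\dots,n\}$, with $n\ge5$. The face condition holds for the statistic $x$. It also holds for $(x,x^2)$, whose upper sets are runs of consecutive vertices of a convex polygon.

It fails for $(x,x^2,x^3)$. Indeed $\{2,3,4\}=\{x:(x-3)^2\le1\}$ is an upper set, and it spans the plane given by $(x-2)(x-3)(x-4)=0$. This plane separates the letters $1$ and $5$.

\subsection{Hierarchical and Ising models}
Consider finitely many variables, each with a finite set of at least two values. Let $\Gamma$ be a simplicial complex whose vertices are these variables. The hierarchical model of $\Gamma$ consists of the positive distributions whose logarithm is a sum of functions, each depending only on the variables in one set of $\Gamma$. These sums are exactly the affine functions on $\X$. The model is \emph{decomposable} if $\Gamma$ is the set of cliques of a chordal graph \cite{Lauritzen}.

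\begin{corollary}
A hierarchical model has nontrivial sampling if and only if it is decomposable. In particular, the Ising model with unknown fields and couplings has it if and only if the graph is a forest.
\end{corollary}

\begin{IEEEproof}
A member of a decomposable model is the product of its marginals on the maximal cliques $W_1,\dots,W_k$, divided by its marginals on the separators \cite{Lauritzen}. Hence $D(p\|p')\le\sum_lD(p_{W_l}\|p'_{W_l})$ for any two members. The clique marginals are affine in $\kappa$. Convexity and data processing then give $G(t)\le ktG(1)$, which is \eqref{eq:power}.

If the model is not decomposable, there is either a minimal set $W\notin\Gamma$ with $|W|\ge3$, or a chordless cycle $W$ of length at least four. Fix the variables outside $W$ and restrict those in $W$ to two values, labelled $0$ and $1$. In the case of a cycle $x_1,\dots,x_{|W|}$, also require $x_3=\dots=x_{|W|}$. These constraints describe the zero set of a nonnegative affine function $\ell$, and hence a face $Q$. The letters in $Q$ form a cube $\{0,1\}^k$ with $k\ge3$. The affine functions on this cube are the sums of functions of at most $k-1$ coordinates. Equivalently, they are the functions with equal sums over the points of even and of odd parity.

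Pick two odd points $y,y'$. Let $g$ be an affine function equal to $0$ at the even points, to $-1$ at $y$ and $y'$, and to $2/(2^{k-1}-2)$ at the other odd points. For large $\Lambda$, the upper set $S=\{g-\Lambda\ell\ge0\}$ is the cube without $y$ and $y'$. A nonnegative affine function that vanishes at all even points vanishes on the cube, so every face containing $S$ contains $Q$. However, $1_y-1_{y'}$ is affine on the cube and vanishes on $S$. Thus $\aff S\subsetneq\aff Q$, and the face condition fails.
\end{IEEEproof}

\section{Summary}
We characterised the exponential families in which an optimal search for an odd arm gives every arm a guaranteed share of the samples. Many standard families give no such guarantee. On finite alphabets the answer depends only on the support, and failure always occurs at the rate $(\log R)/R$. We have not identified the leading constant in this rate. The policy of \cite{PBGS} is asymptotically optimal in all cases, because a well-sampled group of arms ensures that the other group is sampled often enough.

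\appendices

\section{Proofs for finite alphabets}
For each nonempty proper face $Q$ of $\overline M$, fix an affine function $\ell_Q$ that vanishes on $Q$ and is positive on $\X\setminus Q$. There are finitely many faces, so every distribution $q$ on $\X$ satisfies $c\,q(\X\setminus Q)\le E_q[\ell_Q]\le C\,q(\X\setminus Q)$. Consequently,
\begin{equation}\label{eq:face}
q(\X\setminus Q)\le C\,q'(\X\setminus Q)\qquad\text{whenever $q$ and $q'$ have the same mean.}
\end{equation}

We also use the following form of the Cauchy--Schwarz inequality. Let $q$ be a positive distribution with mean $\kappa$. Suppose that $\sum_x\delta(x)=0$ and $\sum_x\delta(x)x=v$. Then $z^Tv=\sum_x\delta(x)z^T(x-\kappa)$ for every $z$, and the choice $z=\Cov_q^{-1}v$ gives
\begin{equation}\label{eq:cs}
v^T\Cov_q^{-1}v\le\sum_x\frac{\delta(x)^2}{q(x)}.
\end{equation}

\subsection{Proof of sufficiency (Proposition \ref{prop:suff})}\label{app:suff}
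Let $q$ have mean $\kappa\in M$, and write $p=p_\kappa$ and $\eta=\eta(\kappa)$. We first show that
\begin{equation}\label{eq:cov}
\Cov_q\preceq C\,V(\kappa).
\end{equation}
List the distinct nonempty superlevel sets of $x\mapsto\eta^Tx$ as $S_1\subsetneq S_2\subsetneq\cdots$, ending with $\X$, and put $S_0=\emptyset$. Fix $y\in\X$, and let $k$ be the least index with $y\in\aff S_k$. Let $h$ be the common value of $e^{\eta^Tx-A(\eta)}$ on $S_k\setminus S_{k-1}$. Then $p\ge ch$ on $S_k$, and $p\le Ch$ outside $S_{k-1}$.

We claim that $q(y)\le Ch$. If $k=1$, this holds because $h\ge c$. If $k>1$, the face condition gives a face $Q$ with $\aff Q=\aff S_{k-1}$. Since $Q=\overline M\cap\aff Q$, this face contains $S_{k-1}$ but not $y$. The claim now follows from \eqref{eq:face}.

The point $y$ is an affine combination of the points of $S_k$. The coefficients may be taken bounded by a constant, as there are finitely many pairs $(y,S_k)$. So for every affine $g$,
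\[
q(y)g(y)^2\le Ch\sum_{x\in S_k}g(x)^2\le C\,E_p[g^2].
\]
Summing over $y$ and taking $g(x)=z^T(x-\kappa)$ proves \eqref{eq:cov}.

Now let $q_u=(1-u)p_a+up_b$, which has mean $m_u$. By \eqref{eq:cov} and \eqref{eq:cs},
\[
G(t)\le C\int_0^tu\sum_x\frac{(p_b(x)-p_a(x))^2}{q_u(x)}\,du=C\,D(p_a\|q_t)\le Ct\,D(p_a\|p_b).
\]
The equality is \eqref{eq:GH} for the full multinomial family. The last step uses convexity of relative entropy. \hfill\IEEEQED

\subsection{Proof of the upper bound (Proposition \ref{prop:upper})}\label{app:upper}
We begin with two lemmas that hold for every finite $\X$.

\begin{lemma}\label{lem:depth}
Let $s\ge1$. If $\kappa\in M_s$, then $\min_xp_\kappa(x)\ge e^{-Cs}$. If $\kappa$ is the mean of some distribution $q$ with $\min_xq(x)\ge e^{-s}$, then $\kappa\in M_{Cs}$.
\end{lemma}
\begin{IEEEproof}
The first statement is immediate from the form of $p_\kappa$. For the second, put $\Delta_\theta(x)=\max_{y\in\X}\theta^Ty-\theta^Tx$ for unit vectors $\theta$. There is a $c>0$ such that, for every $\theta$, the set $\{x\in\X:\Delta_\theta(x)\le c\}$ lies in a proper face. Otherwise we could find $\theta_n\to\theta$ and a fixed subset of $\X$, contained in no proper face, on which $\Delta_{\theta_n}\to0$. That subset would lie in the face exposed by $\theta$, a contradiction.

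Since $q$ is positive, $\kappa\in M$. Suppose $\eta=\eta(\kappa)\ne0$, and take the proper face $Q$ just described for $\theta=\eta/|\eta|$. By \eqref{eq:face},
\[
e^{-s}\le q(\X\setminus Q)\le Cp_\kappa(\X\setminus Q)\le Ce^{-c|\eta|}.
\]
Hence $|\eta|\le Cs$.
\end{IEEEproof}

Let $\mathcal L$ be the finite set of barycentric coordinate functions of all affine bases of $\R^d$ contained in $\X$. Write $\dot\ell$ for the linear part of an affine function $\ell$.

\begin{lemma}\label{lem:fisher}
For $\kappa\in M$ and $v\in\R^d$, with the convention $1/0=\infty$,
\[
v^TV(\kappa)^{-1}v\le C\sum_{\ell\in\mathcal L:\ \dot\ell(v)\ne0}\frac{\dot\ell(v)^2}{|\ell(\kappa)|}.
\]
\end{lemma}
\begin{IEEEproof}
Choose an affine basis $Y\subset\X$ that maximises $\prod_{y\in Y}p_\kappa(y)$, and let $\ell_y$ be its coordinate functions. If $\ell_y(x)\ne0$, then replacing $y$ by $x$ gives a basis, so $p_\kappa(x)\le p_\kappa(y)$. Therefore
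\[
|\ell_y(\kappa)|=\Big|\sum_xp_\kappa(x)\ell_y(x)\Big|\le Cp_\kappa(y).
\]
Apply \eqref{eq:cs} with $q=p_\kappa$, with $\delta(y)=\dot\ell_y(v)$ on $Y$, and with $\delta=0$ elsewhere.
\end{IEEEproof}

We now prove the proposition. Put $n_0=|\mathcal L|$, and let $s$ be large.

\emph{Step 1: a segment that crosses the offending subspace.}
Let $S$ be a superlevel set of $x\mapsto\theta^Tx$ that violates the face condition. Then $S\ne\X$. The barycentre $z$ of $S$ lies in the relative interior of the smallest face $Q$ containing $S$, and $\aff S\subsetneq\aff Q$. Fix a vector $v$ that is parallel to $\aff Q$ but not to $\aff S$, and short enough that $z\pm v\in Q$. Fix an affine function $g$ that vanishes on $S$ and has $\dot g(v)=1$.

Let $p$ be the member with natural parameter $s\theta$, and let $\kappa(0)$ be its mean. Put $\pin=\frac12\min_{x\in S}p(x)$ and $\pout=p(\X\setminus S)$. Since $\theta^Tx$ is strictly larger on $S$ than off it,
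\begin{equation}\label{eq:gap}
\pout\le Ce^{-cs}\pin .
\end{equation}
For $|u|\le1$, define $\kappa(u)=\kappa(0)+\pin uv$. Let $q_S$ be uniform on $S$, and let $q_u$ be any distribution on $\X$ with mean $z+uv$. Then $\kappa(u)$ is the mean of the distribution $p+\pin(q_u-q_S)$, which is at least $p/2$ everywhere. By Lemma \ref{lem:depth}, $\kappa(u)\in M_{C_0s}$ for a constant $C_0$. Set
\[
f(u)=D(\kappa(u)\|\kappa(0))/\pin .
\]
This function is convex, $f(0)=f'(0)=0$, and $f''(u)=\pin v^TV(\kappa(u))^{-1}v$.

\emph{Step 2: $f$ rises steeply to the right of $0$.}
Because $g$ vanishes on $S$,
\[
Cp_{\kappa(u)}(\X\setminus S)\ge g(\kappa(u))=g(\kappa(0))+\pin u\ge\pin u-C\pout .
\]
For $u\ge s^{-2n_0-1}$ and large $s$, \eqref{eq:gap} therefore gives $p_{\kappa(u)}(\X\setminus S)\ge c\,\pin u$. Applying \eqref{eq:dp} to the event $\X\setminus S$ and using \eqref{eq:gap} again, we get
\begin{equation}\label{eq:steep}
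f(u)\ge c\,su\qquad\text{for }s^{-2n_0-1}\le u\le1 .
\end{equation}

\emph{Step 3: an interval of moderate curvature to the left of $0$.}
Each $\ell(\kappa(u))$ is affine in $u$, with slope $\pin\dot\ell(v)$. Lemma \ref{lem:fisher} thus gives
\[
f''(u)\le C\sum_\ell\frac1{|u-u_\ell|},
\]
with at most $n_0$ poles $u_\ell$. The poles may depend on $s$, but $C$ does not. One of the disjoint intervals $(-s^{-2k},-s^{-2k-2})$, $0\le k\le n_0$, contains no pole. Put $\sigma=s^{-2k}$ for this $k$. Every $u\in[-\sigma/2,-\sigma/s]$ is at distance at least $|u|/2$ from all the poles. Hence
\begin{equation}\label{eq:flat}
f''(u)\le C/|u|\qquad\text{for }-\sigma/2\le u\le-\sigma/s .
\end{equation}

\emph{Step 4: the balance point.}
For a constant $\Lambda\ge1$, let $a,m,b$ be the points $\kappa(u)$ at
\[
u_a=\frac{\Lambda\sigma\log s}s,\qquad u_m=-\frac\sigma s,\qquad u_b=-\frac\sigma2 .
\]
By \eqref{eq:flat} and \eqref{eq:steep}, for large $s$,
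\begin{align*}
\frac{D(b\|m)}{\pin}&=\int_{u_b}^{u_m}(u-u_b)f''(u)\,du\le C\sigma\log s,\\
\frac{D(a\|m)}{\pin}&=\int_{u_m}^{u_a}(u_a-u)f''(u)\,du\ge f(u_a)\ge c\Lambda\sigma\log s .
\end{align*}
Here $c$ and $C$ do not depend on $\Lambda$. Choose $\Lambda$ so that $D(b\|m)\le\frac12D(a\|m)$. Then
\[
t_{1/2}(a,b)\le\frac{u_a-u_m}{u_a-u_b}\le\frac{2(\Lambda\log s+1)}s .
\]
Taking $s=R/C_0$ completes the proof. \hfill\IEEEQED

\subsection{Proof of the lower bound (Proposition \ref{prop:lower})}\label{app:lower}
We use Hoffman's theorem \cite{Hoffman}. For a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the total violation of the constraints at that point. The constant depends only on the coefficient matrix and the norms used.

Let $a,b\in M_R$ and $0<t\le e^{-2}$, and put $\epsilon=t/(1-t)$. Write $p=p_{m_t}$, $y=p_b/p$ and $\phi(y)=y\log y-y+1\ge0$, so that
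\[
H(t)=\sum_xp(x)\phi(y(x)).
\]
The point $m_t$ is the mean of $(1-t)p_a+tp_b$. The two parts of Lemma \ref{lem:depth} therefore give $\min_xp(x)\ge e^{-CR}$.

\emph{Step 1: a distribution with mean $a$.}
The signed measure $\mu=p-\epsilon(p_b-p)$ has total mass one and mean $a$. Where $\mu(x)<0$ we have $y(x)>1/t$. At such a point,
\[
\mu^-(x)\le\epsilon p_b(x),\qquad p(x)\phi(y(x))\ge p_b(x)\big(\log(1/t)-1\big)\ge\tfrac12p_b(x)\log(1/t).
\]
Hence $\|\mu^-\|_1\le2\epsilon H(t)/\log(1/t)$. Apply Hoffman's theorem to the system $q\ge0$, $\sum_xq(x)=1$, $\sum_xq(x)x=a$. It yields a distribution $q$ with mean $a$ and $\|q-\mu\|_1\le C\|\mu^-\|_1$. Therefore
\begin{equation}\label{eq:hoffman}
\|q-\mu^+\|_1\le\frac{C\epsilon H(t)}{\log(1/t)} .
\end{equation}

\emph{Step 2: its divergence from $p$.}
Put $z=\mu^+/p\in[0,2]$ and $z'=q/p\in[0,e^{CR}]$. If $z'\le3$, then $\phi(z')\le(z'-1)^2\le(z-1)^2+3|z'-z|$. If $z'>3$, then $z'\le3(z'-z)$, and so $\phi(z')\le z'\log z'\le CR(z'-z)$. In both cases,
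\begin{equation}\label{eq:phi1}
\phi(z')\le(z-1)^2+CR\,|z'-z| .
\end{equation}
Next, $|z-1|\le\min\{1,\epsilon|y-1|\}$. Hence
\begin{equation}\label{eq:phi2}
(z-1)^2\le\epsilon\min\{|y-1|,(y-1)^2\}\le3\epsilon\,\phi(y).
\end{equation}
The last inequality follows from the standard bound $\phi(y)\ge(y-1)^2/(2+\frac23|y-1|)$.

Since $\log(p_a/p)$ is affine and $q$ has mean $a$, we have $D(q\|p)=D(q\|p_a)+G(t)$. Combining this with \eqref{eq:hoffman}, \eqref{eq:phi1} and \eqref{eq:phi2} gives
\[
G(t)\le D(q\|p)=\sum_xp(x)\phi(z'(x))\le Ct\Big(1+\frac R{\log(1/t)}\Big)H(t).
\]
Take $t=c(\log R)/R$ with $c$ small. For large $R$ we have $\log(1/t)\ge\frac12\log R$, so the right side is at most $H(t)/2$. Thus $t_2(a,b)\ge t$. \hfill\IEEEQED

\section{Proof of achievability (Proposition \ref{prop:policy})}\label{app:policy}
Fix $\psi=(i,\kappa_1,\kappa_2)$. In this appendix, constants may also depend on $\psi$, $K$, $\gamma$, the prior and the substitute estimate, but not on $L$. Run the sampling rule without stopping. Let $J_l$ be the arm chosen at time $l$, and let $N_j^l$ be the number of samples of arm $j$ up to time $l$. Let $X_{j,k}$ be the $k$th observation from arm $j$.

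\emph{Step 1: a likely event.}
Let $\mathcal E_n$ be the event that, for all arms $j$ and all $k,l\le n$,
\begin{equation}\label{eq:good}
|X_{j,k}|\le n^{0.1},\qquad
\Big|\sum_{k'\le k}\big(X_{j,k'}-E[X_{j,1}]\big)\Big|\le n^{0.6},\qquad
\Big|N_j^l-\sum_{l'<l}\lambda_{l'}(j)\Big|\le n^{0.6}.
\end{equation}
All moments of the observations are finite, because $\Psi$ is open. By the Markov and Marcinkiewicz--Zygmund inequalities, the first two conditions fail with probability smaller than any power of $n$. For the third, the variables
\[
1_{\{J_{l'+1}=j\}}-(1-\gamma)1_{\{J_{l'}=j\}}-\gamma\lambda_{l'}(j)
\]
are bounded martingale differences. Their sum over $l'<l$ differs by at most one from $\gamma\big(N_j^l-\sum_{l'<l}\lambda_{l'}(j)\big)$. Azuma's inequality now gives $\sum_nP(\mathcal E_n^c)<\infty$.

In Steps 2 and 3 we work on $\mathcal E_n$ with $n$ large. All error terms are uniform on this event.

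\emph{Step 2: every arm is sampled at a positive rate.}
Call a group \emph{large} at time $l\le n$ if it has at least $n^{0.7}$ samples. By \eqref{eq:good}, the sample mean of a large group is within $Kn^{-0.1}$ of the segment $[\kappa_1,\kappa_2]$. It therefore lies in a fixed compact set $B\subset M$.

At each time $l\in[2n^{0.7},n]$, at least one of the two groups of $i^*(l)$ is large. If both are, Lemma \ref{lem:oneside} and \eqref{eq:compare} give $\lambda_l(j)\ge c$ for every $j$. Otherwise the estimate for the small group has norm $O(n^{0.1})$. The same lemma then shows that each arm $j$ in that group satisfies
\[
\lambda_l(j)\ge cn^{-0.1},\qquad N_j^l<n^{0.7}.
\]
In this case, charge the time $l$ to one such arm. Suppose that $k$ times are charged to arm $j$, and that $l$ is the last of them. By \eqref{eq:good},
\[
(k-1)cn^{-0.1}\le\sum_{l'<l}\lambda_{l'}(j)\le n^{0.7}+n^{0.6}.
\]
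So $\min_j\lambda_l(j)\ge c$ at all but $O(n^{0.8})$ times $l\le n$. Using \eqref{eq:good} again, we find $N_j^l\ge cl/2$ for all $j$ and all $l\in[n^{0.9},n]$. At these times, the sample mean of each arm is within $O(n^{-0.3})$ of its true mean.

\emph{Step 3: the drift of $Z_i$.}
Let $l\in[n^{0.9},n]$ and $\omega_j=N_j^l/l$. Restrict the integral defining $\tilde f_i$ to the balls of radius $1/l$ around the two true natural parameters. This set has prior mass at least $cl^{-2d}$, so
\[
\tfrac1l\log\tilde f_i(l)\ge\omega_iF(\kappa_1)+(1-\omega_i)F(\kappa_2)-o(1).
\]
For $j\ne i$, the definition of $F$ and its continuity on $B$ give
\[
\tfrac1l\log\hat f_j(l)=\omega_jF(\kappa_2)+(1-\omega_j)F\Big(\frac{\omega_i\kappa_1+(1-\omega_i-\omega_j)\kappa_2}{1-\omega_j}\Big)+o(1).
\]
The difference of the main terms is the inner infimum in \eqref{eq:Phi}, which is attained at this weighted mean. Hence
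\begin{equation}\label{eq:drift}
Z_i(l)\ge l\big(\Phi(\omega)-o(1)\big).
\end{equation}
The function $\Phi$ is continuous and positive on the compact set of distributions with $\min_j\omega_j\ge c/2$. Thus $Z_i(l)>0$. Since $\tilde f_k\le\hat f_k$ for every $k$, we have $Z_j(l)\le-Z_i(l)<0$ for $j\ne i$.

It follows that $i^*(l)=i$ throughout $[n^{0.9},n]$. The root of \eqref{eq:balance} depends continuously on distinct $\kappa_1,\kappa_2$, so $\lambda_l=\lambda^*+o(1)$ on this interval. By \eqref{eq:good}, $N_j^n/n=\lambda^*(j)+o(1)$. Now \eqref{eq:drift} at $l=n$ gives $Z_i(n)\ge(D^*-o(1))n$ on $\mathcal E_n$. Therefore, for every $\epsilon\in(0,D^*)$,
\[
C_\epsilon:=\sum_{n\ge1}P\big(Z_i(n)<(D^*-\epsilon)n\big)<\infty .
\]

\emph{Step 4: cost and error.}
If $\tau>n$, then $Z_i(n)<\log((K-1)L)$. Summing over $n$ gives
\[
E[\tau]\le1+\frac{\log((K-1)L)}{D^*-\epsilon}+C_\epsilon .
\]
Dividing by $\log L$, and letting $L\to\infty$ and then $\epsilon\to0$, proves the bound on the stopping time. The coin tossed after time $n$ is independent of the event $\{\tau>n\}$. The expected number of switches is therefore at most $\gamma E[\tau]$, which proves the bound on the cost.

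The error bound is the mixture argument of \cite[Prop.~5]{VS}. Let $f_\psi(n)$ be the true likelihood. For $j\ne i$, the ratio $\tilde f_j(n)/f_\psi(n)$ is a nonnegative martingale with mean one. Since $\hat f_i\ge f_\psi$, the policy can declare $j$ only if this martingale reaches $(K-1)L$. By Ville's inequality, that has probability at most $1/((K-1)L)$. Summing over $j\ne i$ completes the proof. \hfill\IEEEQED

\end{document}
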